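# Square-root regret for adversarial multi-player bandits without collision information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial multi-player bandit problem, in which $m$ players choose among $K$ arms without communicating and players who collide earn nothing. We consider the weakest standard feedback, where a player cannot tell a collision from an arm that paid nothing. The best previous regret bound in this model is of order $T^{1-1/(2m)}$, due to Bubeck, Li, Peres and Sellke. Even when collisions are announced, $\sqrt T$ regret was known only for two players. We show that the optimal exponent of $T$ is $1/2$ for every number of players, in both models. With shared randomness, an efficient algorithm has expected regret $\widetilde O(m^{3/2}\sqrt{KT})$. Without shared randomness, the same bound holds up to an additive term polynomial in $K$ and $\log T$.

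The main tool is the snapshot and rejection sampling method that Schneider and Zimmert introduced for contextual bandits. It lets the team act on a rarely updated copy of a bandit algorithm, while the data that the algorithm receives do not depend on when the copy is updated.

## 1 Introduction

In a multi-player bandit problem, several cooperating players repeatedly choose from the same set of arms. A player who is alone on her arm collects its reward, and players who share an arm collect nothing. The team competes with the best fixed set of distinct arms. The usual motivation is a group of radios that share channels and have no separate link on which to coordinate. Boursier and Perchet (2024) survey the area.

When rewards are stochastic, $\sqrt T$ regret is achievable even if collisions are never reported (Lugosi and Mehrabian, 2022; Bubeck et al., 2021). Much less is known when an oblivious adversary chooses the rewards. If collisions are announced to the players involved, Alatur et al. (2020) obtain regret of order $T^{2/3}$, and Bubeck et al. (2020) obtain order $\sqrt T$ for two players. If collisions are not announced, the best general bound we know of is the $T^{1-1/(2m)}$ of Bubeck et al. (2020), which approaches linear regret as the team grows. Shi and Shen (2021) give bounds that depend on how heavily the adversary can obstruct signalling. These works leave two questions open. Can three or more players achieve $\sqrt T$ regret? Can even two players do so without collision information?

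We answer both questions positively. With shared randomness and no collision information, Algorithm 1 has expected regret $\widetilde O(m^{3/2}\sqrt{KT})$ (Theorem 1). An initial handshake removes the shared randomness at a cost polylogarithmic in $T$ (Theorem 2). Even a centralized learner incurs regret $\Omega(\sqrt{mKT})$ when $8m\le K\le T$ (Lattimore et al., 2018). Our leading term is therefore optimal in $K$ and $T$ up to logarithmic factors. A gap of a factor $m$ remains.

**Techniques.** Players can signal by colliding on purpose, but every signal costs reward, so the team can afford about $\sqrt T$ messages. We let one player run the learning algorithm. The others hold a snapshot of its state, rounded to a randomly shifted grid as in Kalai and Vempala (2005). The rounded state changes rarely. Rounding is also almost free, provided that the learner's data are independent of the shift. Under bandit feedback this independence fails, because the shift affects which arms are observed.

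Schneider and Zimmert (2023) meet a similar correlation when estimating an unknown context distribution. They keep a snapshot within a constant factor of the current iterate, play the iterate, and reject observations so that the remaining ones follow the snapshot. We use their idea with the two roles exchanged. The team plays the snapshot, and the learner rejects observations so that the remaining ones follow the iterate. Her data then depend neither on the shift nor on which teammates have received the latest message.

### 1.1 Applications

**Multi-player bandits with announced collisions (Alatur et al., 2020; Bubeck et al., 2020).** Our strategy also applies to this easier model. It lowers the exponent of $T$ from $2/3$ to $1/2$ for all $m\ge3$ (Section 4.1).

**Bandits with few policy updates.** A single learner who pays for each change of arm has regret of order $T^{2/3}$ (Dekel et al., 2014). If she pays only for changing the distribution from which her arm is drawn, our algorithm gives $\widetilde O(\sqrt{KT})$ (Section 4.2).

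| Algorithm | Players | Needs collision information | Regret |
|---|---|---|---|
| Alatur et al. (2020) | any $m$ | yes | $T^{2/3}$ |
| Bubeck et al. (2020) | $2$ | yes | $\sqrt T$ |
| Bubeck et al. (2020) | any $m$ | no | $T^{1-1/(2m)}$ |
| Theorems 1 and 2 | any $m$ | no | $\sqrt T$ |

*Table 1: Dependence on the horizon against an oblivious adversary, up to logarithmic factors.*

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Operations and inequalities on vectors are coordinatewise. Vectors $p,s$ are *close* if $p/2\le s\le2p$.

There are $m$ players, $K>m$ arms and $T$ rounds. (The case $K=m$ is trivial.) The players know these numbers and their own indices, and agree on a strategy in advance. An adversary who knows the strategy then fixes rewards $r_1,\dots,r_T\in[0,1]^K$. In round $t$, player $j$ plays an arm $A_{t,j}$ and observes only her reward
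$$g_{t,j}=r_{t,A_{t,j}}\,\mathbb I\big(A_{t,j'}\ne A_{t,j}\text{ for all }j'\ne j\big).$$
The regret is
$$\operatorname{Reg}=G^*-\mathbb E\sum_{t=1}^T\sum_{j=1}^m g_{t,j},\qquad G^*=\max_{|S|=m}\sum_{t=1}^T\sum_{i\in S}r_{t,i}.$$
This is the model of Bubeck et al. (2020), written with rewards in place of losses. *Shared randomness* means a random string, independent of the rewards, that all players can read.

**Binary rewards.** We may assume that $r_t\in\{0,1\}^K$. For general rewards, each player replaces her observation $g$ by a private Bernoulli variable with mean $g$. Each entry $r_{t,i}$ is observed by at most one player, so this simulates a table of independent binary rewards with means $r_{t,i}$. The expected rewards of the team and of each fixed set $S$ are unchanged.

### 2.1 Challenges to extending existing algorithms

Suppose that the team coordinates once every $B$ rounds, as in Alatur et al. (2020). Coordination costs about $T/B$, and acting on old information costs about $\sqrt{BT}$. The best choice of $B$ gives $T^{2/3}$. Keeping all players on fixed arms between adaptively chosen updates meets the same rate, because of the lower bound for switching costs. We therefore want arms that change every round, drawn from a distribution that changes rarely and at times the adversary cannot predict.

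Without collision information there is a second obstacle. The adversary can imitate any fixed pattern of collisions, and can block signals for as long as it likes by withholding rewards. Messages then reach different players at different, unknown times. We cannot afford to suspend learning in the meantime, since a rarely played arm may earn a large reward during a single transmission.

### 2.2 Our techniques

**Observations that do not depend on the snapshot.** Let $\mathcal P=\{p\in[0,1]^K:\sum_ip_i=m\}$. We turn a positive vector $p\in\mathcal P$ into an assignment of arms by combining correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) with systematic sampling (Madow, 1949). Round $t$ uses the following independent shared variables:

- a *pivot* player $J_t$, uniform on $[m]$;
- an i.i.d. sequence of *proposals* $(I,H)$, uniform on $[K]\times[0,2]$;
- a number $\xi_t$, uniform on $[0,1)$.

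Let $\operatorname{pick}_t(p)$ be the arm $I$ of the first proposal with $H\le p_I$. Lay half-open arcs of lengths $p_1,\dots,p_K$ around a circle of circumference $m$. Let $\zeta$ be the point at fraction $\xi_t$ of the arc of $\operatorname{pick}_t(p)$. Player $j$'s *seat*, $\operatorname{seat}_{t,j}(p)$, is the arm whose arc contains $\zeta+j-J_t$.

We call round $t$ *safe for $p$* if the first proposal with $H\le2p_I$ also has $H\le p_I/2$.

**Lemma 1.** *Let $p\in\mathcal P$ be positive.*

1. *The $m$ seats under $p$ are distinct, each has distribution $p/m$, and the pivot's seat is $\operatorname{pick}_t(p)$.*
2. *For all $i$ and $j$, $\ \mathbb P\big(J_t=j,\ t\text{ is safe for }p,\ \operatorname{pick}_t(p)=i\big)=p_i/(4m^2)$.*
3. *If $t$ is safe for $p$, then $\operatorname{pick}_t(s)=\operatorname{pick}_t(p)$ for every $s\in\mathcal P$ close to $p$. In particular, if each player takes her seat under some vector close to $p$, then the pivot is alone on $\operatorname{pick}_t(p)$.*

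The vectors in part 3 may differ between players. The learner will keep an observation only when she is the pivot and the round is safe for her current iterate. This is our rejection step.

**Measuring time by rewards.** Signalling by forced collisions is standard (Boursier and Perchet, 2019). So is the observation that a positive reward proves that no collision occurred (Huang et al., 2022). We give each message a shared random pattern of rounds in which the sender collides with the pivot. An oblivious adversary cannot imitate this pattern.

A transmission lasts until the sender has collected $O(\log(KT))$ rewards as the pivot of safe rounds. Because the pivot is random, each receiver collects a comparable number in the same period. A transmission may take many rounds, but little team reward is at stake during it.

## 3 Main result and analysis

### 3.1 The algorithm

Player 1 is the *leader* and the others are *followers*. As in Alatur et al. (2020), only the leader learns. Given a learning rate $\eta>0$, set
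$$n=\lceil\log_2(2m^2KT^3)\rceil,\quad L=12n,\quad \Lambda=\log K+3,\quad \delta=\frac1{2\Lambda},\quad \gamma=24\Lambda mKL\eta .$$

The leader runs Follow the Regularized Leader (FTRL), with uniform exploration as in EXP3 (Auer et al., 2002). Let $\psi(a)=-a\log a-(1-a)\log(1-a)$. For a score vector $x\in\mathbb R^K$, define
$$\Phi(x)=\max_{q\in\mathcal P}\Big\{\langle q,x\rangle+\sum_i\psi(q_i)\Big\},\qquad p(x)=(1-\gamma)\,q(x)+\gamma\frac mK\mathbf 1,$$
where $q(x)=\nabla\Phi(x)$ is the maximizer. The leader's score at the start of round $t$ is $x_t$, and her iterate is $p_t=p(x_t)$.

The grid is determined by a shared shift $U$, uniform on $[0,1)^K$ and drawn once. Player $j$ holds a vector $N^j$ of nonnegative integer *levels*. Her *snapshot* is
$$s^j=p\big(y(N^j)\big),\qquad y(N)=\delta\,(N-U)_+ .$$
The *backlog* $b=x/\delta+U-N^1$ measures how far the leader's levels lag behind her current score $x$.

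A *message* is a pair $w=(i,l)\in[K]\times[T]$, meaning that arm $i$ has reached level $l$. For every round and message, the players share an independent fair bit $\sigma_t(w)$.

---

**Algorithm 1.** Initially $x=0$, all levels are $0$, and each follower $j$ has counters $c^j=0\in\mathbb Z^K$. The first epoch begins in round 1.

*Leader, in round $t$:*

1. If an epoch begins, let $i$ maximize $b_i$. If $b_i\ge1$, increase $N^1_i$ by one and *issue* $w=(i,N^1_i)$ as the message of this epoch. Otherwise the epoch is *silent*.
2. If the epoch has a message $w$, $J_t\ne1$ and $\sigma_t(w)=1$, play $\operatorname{pick}_t(s^1)$. Otherwise play $\operatorname{seat}_{t,1}(s^1)$.
3. If $J_t=1$, the round is safe for $p_t$, and the reward is $1$, record a *tick* on the played arm $i$ and add $4m^2\eta/p_{t,i}$ to $x_i$. The epoch ends with its $L$-th tick.

*Follower $j$, in round $t$:*

1. Play $\operatorname{seat}_{t,j}(s^j)$.
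2. If $J_t=j$, the round is safe for $s^j$, and the reward is $1$, we say that $j$ *hears* round $t$. In that case, for every arm $i$:
   - if $\sigma_t(i,N^j_i+1)=1$, set $c^j_i=0$, and otherwise increase $c^j_i$ by one;
   - if now $c^j_i=n$, *accept* the message $(i,N^j_i+1)$, increase $N^j_i$ by one, and set $c^j_i=0$.

---

The followers do not need to know when epochs begin or end.

**Theorem 1.** *For every $\eta>0$ with $\gamma\le1$, Algorithm 1 satisfies*
$$\operatorname{Reg}\le\Lambda\Big(\frac m\eta+58\,\eta\,m^2KLT\Big)+1 .$$
*The leader issues at most $2\Lambda\eta KT+1$ messages in expectation.*

The choice $\eta=1/(8\sqrt{mKLT})$ gives
$$\operatorname{Reg}\le16\Lambda m^{3/2}\sqrt{KLT}=O\Big(m^{3/2}\log K\sqrt{KT\log(KT)}\Big).\tag{1}$$
If this choice makes $\gamma>1$, then the bound exceeds $mT$ and holds for any strategy.

**Computational efficiency.** Each player stores $O(K)$ numbers. In one round she reads $O(K)$ shared variables and performs $O(K)$ arithmetic operations, in expectation. When her score or levels change, she also solves one monotone equation in one variable (Lemma 3).

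### 3.2 Analysis overview

A *failure* occurs if a follower accepts a message that has not been issued, or if an epoch ends before every follower has accepted its message. We show that failures are unlikely, and that all snapshots are close to $p_t$ until one occurs.

By Lemma 1, the leader's run agrees until then with an *ideal run*. In the ideal run, a tick on arm $i$ occurs exactly when
$$J_t=1,\qquad t\text{ is safe for }p_t,\qquad \operatorname{pick}_t(p_t)=i,\qquad r_{t,i}=1.\tag{2}$$
No snapshot appears in (2), so the ideal scores are independent of $U$.

In the ideal run, define the up-to-date levels $N^*_t=\lfloor x_t/\delta+U\rfloor$ and the rounded score $\widetilde x_t=y(N^*_t)$. Call round $t$ *calm* if its epoch is silent and $N^1=N^*_t$. In a calm round with no earlier failure, all players take their seats under $p(\widetilde x_t)$. With both expectations taken in the ideal run, this gives
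$$\operatorname{Reg}\le\underbrace{G^*-\mathbb E\sum_t\langle p(\widetilde x_t),r_t\rangle}_{\textbf{ftrl}}+\underbrace{\mathbb E\sum_{t\text{ not calm}}\langle p(\widetilde x_t),r_t\rangle}_{\textbf{comm}}+mT\,\mathbb P(\text{failure}).\tag{3}$$

- **ftrl:** Since $x_t$ is independent of $U$, the rounded score has the law of $(x_t-\delta V)_+$ for an independent uniform vector $V$. One $V$ serves for all rounds, so the usual potential argument applies.
- **comm:** Each increase of $N^*_t$ spoils at most two epochs. An epoch has at most $L$ ticks, and each tick accounts for $O(m^2)$ expected team reward.

Appendix C contains the proof.

### 3.3 Removing shared randomness

**Theorem 2.** *There is a strategy that uses only private randomness and no collision information, and satisfies*
$$\operatorname{Reg}=O\Big(m^{3/2}\log K\sqrt{KT\log(KT)}+m^6K^8\log^2(KT)\Big).$$

By the argument of Ahlswede (1978) and Newman (1991), a random key of $O(\log(KT))$ bits can replace the shared string. The difficulty is delivering the key, because the adversary can imitate a leader who sends a different one.

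We use a challenge and response. Each follower transmits a random identifier. The leader decodes a short list containing all the true identifiers, and returns this list together with the key. An oblivious adversary is unlikely to have prepared a reply that contains a true identifier. Appendix D gives the details. This strategy uses tables obtained by the probabilistic method, and we do not claim that it is computationally efficient.

## 4 Applications

### 4.1 Multi-player bandits with announced collisions

In this model each player also learns whether she collided.

**Corollary 1.** *With announced collisions and no shared randomness, regret $\widetilde O(m^{3/2}\sqrt{KT})+\operatorname{poly}(K,\log T)$ is achievable for every $m$.*

*Proof.* The players ignore the announcements and follow Theorem 2. ∎

For two players, the leading term also improves on the $\widetilde O(K^2\sqrt T)$ bound of Bubeck et al. (2020).

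### 4.2 Bandits with few policy updates

A single learner maintains a distribution over arms, and each round's arm is a fresh draw from it. She pays one unit whenever she changes the distribution.

**Corollary 2.** *There is an efficient algorithm whose expected regret, including these payments, is $\widetilde O(\sqrt{KT})$.*

*Proof.* Run Algorithm 1 with $m=1$ and the tuning of (1). Then $J_t=1$ always, so every arm is drawn from $s^1$. This vector changes only when a message is issued, and Theorem 1 bounds both costs. If $\gamma>1$, a fixed distribution suffices. ∎

## 5 Conclusion

Against an oblivious adversary, any number of players can achieve $\sqrt T$ regret, up to logarithmic factors, without communication, shared randomness or collision information. Our bounds hold in expectation, and we have not proved high-probability versions. The optimal dependence on $m$ and an efficient handshake also remain open.

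## References

- R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete*, 1978.
- P. Alatur, K. Y. Levy, and A. Krause. Multi-player bandits: The adversarial case. *JMLR*, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- E. Boursier and V. Perchet. A survey on multi-player bandits. *JMLR*, 2024.
- S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.
- S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.
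- O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
- T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. *STOC*, 2007.
- W. Huang, R. Combes, and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- M. Langberg. Private codes or succinct random codes that are (almost) perfect. *FOCS*, 2004.
- T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
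- G. Lugosi and A. Mehrabian. Multiplayer bandits without observing collision information. *Math. Oper. Res.*, 2022.
- W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Stat.*, 1949.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.
- C. Shi and C. Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. *IEEE J. Sel. Areas Inf. Theory*, 2021.

## A Auxiliary lemmas

We use three standard inequalities.

**Lemma 2.**

1. *(Ville.) A nonnegative supermartingale that starts at $1$ reaches $a>0$ with probability at most $1/a$.*
2. *(Chernoff.) A sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.*
3. *(Hoeffding.) The average of $M$ independent variables in $[0,a]$ falls more than $1$ below its mean with probability at most $e^{-2M/a^2}$.*

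We also need the following facts about the potential.

**Lemma 3.**

1. *If $x\le x'\le x+\varepsilon\mathbf 1$, then $e^{-\varepsilon}q(x)\le q(x')\le e^\varepsilon q(x)$. In particular, $p(x)$ and $p(x')$ are close when $\varepsilon\le1/2$.*
2. *For $a\in[0,1]$, $\ \Phi(x+ae_i)-\Phi(x)\le q_i(x)(a+a^2)$.*
3. *$\Phi(0)\le m(\log K+1)$, and $\Phi(x)\ge\sum_{i\in S}x_i$ whenever $|S|=m$.*

*Proof.* The optimality conditions give $q_i(x)=1/(1+e^{\mu(x)-x_i})$, where $\mu(x)$ is the unique number for which the coordinates sum to $m$. By monotonicity, $\mu(x)\le\mu(x')\le\mu(x)+\varepsilon$. Hence $\mu-x_i$ changes by at most $\varepsilon$. Part 1 follows because $u\mapsto\log(1+e^u)$ is 1-Lipschitz.

By part 1, the left side of part 2 is $\int_0^aq_i(x+ue_i)\,du\le q_i(x)(e^a-1)$, and $e^a-1\le a+a^2$.

For part 3, $\Phi(0)=K\psi(m/K)\le m\log(K/m)+m$. The lower bound follows by taking $q$ to be the indicator of $S$. ∎

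## B Proof of Lemma 1

The first proposal with $H\le p_I$ is uniform on the region under $p$, so $\operatorname{pick}_t(p)$ has distribution $p/m$. Thus $\zeta$ is uniform on the circle and independent of $J_t$, and every seat has distribution $p/m$. The points $\zeta+j-J_t$ are spaced one unit apart. The arcs are half-open and have length at most one, so the seats are distinct. The pivot's point is $\zeta$ itself. This proves part 1.

The first proposal with $H\le2p_I$ is uniform on a region of area $2m$. The round is safe with pick $i$ exactly when this proposal lies in $\{i\}\times[0,p_i/2]$. That event has probability $p_i/(4m)$ and is independent of $J_t$, which gives part 2.

In a safe round, this proposal has $H\le p_I/2\le s_I$, while every earlier one has $H>2p_I\ge s_I$. It therefore determines $\operatorname{pick}_t(s)$ for every $s$ close to $p$. By part 1, a player who takes her seat under such an $s$ plays this arm if and only if she is the pivot. ∎

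## C Detailed proof of Theorem 1

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $U$ and on all randomness before round $t$.

### C.1 Stability of the snapshots

Serving the largest backlog first keeps all backlogs logarithmic, as in Dietz and Sleator (1987).

**Lemma 4.** *At all times, $0\le b_i\le\log K+4/3$ for every arm $i$. In a round with no earlier failure, any two of $p_t,s^1,\dots,s^m$ are close.*

*Proof.* A backlog starts in $[0,1)$ and is decreased by one only when it is at least one. So $b\ge0$. Since $p_{t,i}\ge\gamma m/K$, a tick increases one score by at most
$$\frac{4mK\eta}\gamma=\frac\delta{3L}.\tag{4}$$
The backlogs therefore grow by at most $1/3$ in total during an epoch.

We show by induction over epochs that $\Psi=\sum_ie^{b_i}$ never exceeds $Ke^{4/3}$. Let $\beta$ be the largest backlog just before an epoch begins. If $\beta<1$, all backlogs stay below $4/3$ during the epoch. If $\beta\ge1$, issuing the message lowers $\Psi$ by $e^\beta(1-1/e)$. The ticks of the epoch then raise it by at most $e^\beta(e^{1/3}-1)$, which is smaller. This proves the first claim.

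With no earlier failure, each follower has accepted exactly the messages of the previous epochs, and possibly the current message $(i,l)$. Thus $N^j=N^1$ in a silent epoch, and $N^j\in\{N^1,N^1-e_i\}$ otherwise. It follows that
$$0\le x_t-y(N^j)\le\delta(\log K+7/3)\mathbf 1\le\tfrac12\mathbf 1 .$$
Any two of the vectors $y(N^j)$ differ in at most one coordinate, by at most $\delta$. Lemma 3(1) gives the second claim. ∎

By Lemmas 1(3) and 4, the leader's ticks are given by (2) in every round with no earlier failure. In such a round,
$$\mathbb P_t(\text{tick})=\frac{\langle p_t,r_t\rangle}{4m^2}.\tag{5}$$
In the ideal run, (5) holds in every round.

### C.2 High probability events

**Lemma 5.** *The probability of a failure is at most $1/(mT)$.*

*Proof.* We treat the two kinds of failure separately.

*Accepting a message that has not been issued.* Fix a follower $j$, a message $w$ and a round $t_0$. Until $w$ is issued, no action in round $t$ depends on $\sigma_t(w)$. Given the past, this bit is therefore independent of whether $j$ hears round $t$.

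Start a process at $1$. Multiply it by $2\,\mathbb I(\sigma_t(w)=0)$ in each round $t\ge t_0$ that $j$ hears before $w$ is issued. This is a nonnegative martingale. If $j$ accepts $w$ prematurely, the martingale reaches $2^n$ for some $t_0$. By Ville's inequality and a union bound over $j$, $w$ and $t_0$, this has probability at most $mKT^22^{-n}$.

*Missing a message.* Fix a follower $j$, and condition on an epoch with message $w$ beginning in round $t_0$. Consider a round of this epoch with no earlier failure, in which $J_t=j$ and which is safe for $s^j$. By Lemmas 4 and 1(3), all snapshots have the same pick. If $\sigma_t(w)=1$, the leader plays that arm and $j$ receives nothing. If $\sigma_t(w)=0$, everyone takes her seat and $j$ is alone on that arm.

Hence every round that $j$ hears has $\sigma_t(w)=0$, and she has accepted $w$ by the time she has heard $n$ rounds of the epoch. Moreover, by Lemma 1(2) and (5),
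$$\mathbb P_t(j\text{ hears})=\frac{\langle s^j,r_t\rangle}{8m^2}\ge\frac14\,\mathbb P_t(\text{tick}).$$

Start a process at $1$. Multiply it by $1/2$ whenever $j$ hears a round and by $9/8$ at each tick. Stop it at the end of the epoch or at the first failure. Hearing and ticking are disjoint events, so the last display makes this a supermartingale.

If the first failure is that $j$ misses $w$, then the process reaches at least $2^{-n}(9/8)^{12n}\ge2^n$. A union bound over $j$ and $t_0$ gives probability at most $mT2^{-n}$.

Since $2^n\ge2m^2KT^3$, the two bounds sum to at most $1/(mT)$. ∎

### C.3 Combining the pieces

Whether round $t$ is calm, and whether a failure precedes it, are determined before the round's randomness is drawn. If it is calm and no failure precedes it, Lemma 1(1) shows that the team's conditional expected reward is $\langle p(\widetilde x_t),r_t\rangle$, which is at most $m$. In all other rounds the reward is nonnegative. Summing over rounds proves (3).

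From now on we work in the ideal run. Define
$$\widehat r_{t,i}=\frac{4m^2}{p_{t,i}}\,\mathbb I(\text{tick on }i\text{ in round }t),$$
so that $x_{t+1}=x_t+\eta\widehat r_t$. Lemma 1(2) gives
$$\mathbb E_t[\widehat r_{t,i}]=r_{t,i},\qquad\mathbb E_t[p_{t,i}\widehat r_{t,i}^{\,2}]\le4m^2.\tag{6}$$
By (2), the sequence $(x_t)$ is a function of the rewards, pivots and proposals. It is therefore independent of $U$.

**The term comm.** Since $\mathbb E\lfloor a+U_i\rfloor=a$ for fixed $a$,
$$\mathbb E\|N^*_{T+1}\|_1=\mathbb E\|x_{T+1}\|_1/\delta\le2\Lambda\eta KT.\tag{7}$$
Because $b\ge0$, we always have $N^1\le N^*_t$. So at most $\|N^*_{T+1}\|_1$ epochs have a message.

A silent epoch begins with $N^1=N^*_t$. It contains a round that is not calm only if $N^*_t$ increases during it. There are at most $\|N^*_{T+1}\|_1$ such epochs. Thus at most $2L\|N^*_{T+1}\|_1$ ticks fall in rounds that are not calm.

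Since $0\le x_t-\widetilde x_t\le\delta\mathbf 1$, we have $p(\widetilde x_t)\le2p_t$. By (5) and (7),
$$\textbf{comm}\le8m^2\,\mathbb E\sum_{t\text{ not calm}}\mathbb P_t(\text{tick})\le16m^2L\,\mathbb E\|N^*_{T+1}\|_1\le32\Lambda\eta m^2KLT.$$

**The term ftrl.** Writing $\{\cdot\}$ for the fractional part, we have
$$\widetilde x_t=\big(x_t-\delta\{x_t/\delta+U\}\big)_+.$$
Given $x_t$, the vector $\{x_t/\delta+U\}$ is uniform on $[0,1)^K$. Let $V$ be uniform on $[0,1)^K$ and independent of everything else, and set $z_t=(x_t-\delta V)_+$. For each $t$, the vectors $z_t$ and $\widetilde x_t$ have the same law. By (6),
$$\mathbb E\langle p(\widetilde x_t),r_t\rangle=\mathbb E\langle p(z_t),r_t\rangle=\mathbb E\langle p(z_t),\widehat r_t\rangle.$$

The increment $z_{t+1}-z_t$ lies between $0$ and $\eta\widehat r_t$. It has at most one nonzero coordinate, which is at most $1$ by (4). Also, $(1-\gamma)q(z_t)\le p(z_t)\le2p_t$. Lemma 3(2) therefore yields
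$$\eta\langle p(z_t),\widehat r_t\rangle\ge(1-\gamma)\big(\Phi(z_{t+1})-\Phi(z_t)\big)-2\eta^2\sum_ip_{t,i}\widehat r_{t,i}^{\,2}.$$

We have $z_1=0$ and $z_{T+1}\ge x_{T+1}-\delta\mathbf 1$. Applying Lemma 3(3) to the best set of arms, and using (6),
$$\mathbb E\,\Phi(z_{T+1})-\Phi(0)\ge\eta G^*-m\delta-m(\log K+1)\ge\eta G^*-m\Lambda.$$
Summing over rounds and using (6) and $G^*\le mT$, we obtain
$$\textbf{ftrl}\le\frac{m\Lambda}\eta+\gamma mT+8\eta m^2KT\le\frac{m\Lambda}\eta+26\Lambda\eta m^2KLT.$$

Substituting both bounds into (3) gives
$$\operatorname{Reg}\le\Lambda\Big(\frac m\eta+58\eta m^2KLT\Big)+mT\,\mathbb P(\text{failure}).\tag{8}$$
Lemma 5 completes the regret bound. The real run issues at most $T$ messages and agrees with the ideal run unless a failure occurs. The bound on messages thus follows from (7) and Lemma 5. ∎

The proof of (8) does not use the initial values of the followers' counters. It also applies to a run of fewer than $T$ rounds with the same parameters. We use both facts below.

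## D Proof of Theorem 2

We use the tuning of (1), and may assume $\gamma\le1$ and $m\ge2$. Let $\omega$ denote the entire shared string of Algorithm 1, consisting of $U$ and the variables of all $T$ rounds.

### D.1 A code for the handshake

Set
$$d=\lfloor48K^2\log(KT)\rfloor+1,\qquad D=(m+2)d+m,\qquad M=2m^2KT^3D^2.$$
An *identifier* is an element of $[m]\times[M]$. A *reply* is a pair $(\kappa,\mathcal V)$, where $\kappa\in[M]$ is a key and $\mathcal V$ is a set of at most $D$ identifiers. Identifiers and replies together form the set $\mathcal W$ of *words*. Set
$$h=\lfloor48(m+2)K^2\log|\mathcal W|\rfloor+1,\qquad W=2mh,\qquad Q=24mK^2.$$
Since $\log|\mathcal W|=O(D\log(KT))$, we have $W=O(m^3K^4\log^2(KT))$.

A *code* assigns an arm $a_t(v)$ to every round $t$ and word $v$. A *probe* is a set of $h$ pairs $(t,i)\in[T]\times[K]$ with distinct rounds. The next lemma is a variant of the superimposed codes of Kautz and Singleton (1964). Using a secret to prune a decoded list is also a known idea (Langberg, 2004).

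**Lemma 6.** *There is a code with the following property. Every probe $C$ has an exceptional set $B(C)$ of at most $(m+2)d$ words. For all distinct words $v,v',v_1,\dots,v_m$ outside $B(C)$, at least $h/(6K^2)$ pairs $(t,i)\in C$ satisfy*
$$a_t(v)=a_t(v')=i\qquad\text{and}\qquad a_t(v_l)\ne i\ \text{ for all }l\in[m].$$

*Proof.* Choose all entries of the code independently and uniformly. For a fixed tuple of distinct words, each pair in $C$ satisfies the condition independently, with probability $K^{-2}(1-1/K)^m\ge1/(3K^2)$. Here we used $m<K$.

Call the tuple *bad* for $C$ if fewer than $h/(6K^2)$ pairs satisfy the condition. By Chernoff's bound, this has probability at most $e^{-h/(24K^2)}$. Tuples with no word in common are independent. The probability that some probe has $d$ pairwise disjoint bad tuples is therefore at most
$$(KT)^h\,|\mathcal W|^{(m+2)d}\,e^{-hd/(24K^2)}<1.$$

Fix a code for which this does not happen. Let $B(C)$ consist of the words in a maximal family of disjoint bad tuples. By maximality, every bad tuple meets $B(C)$. ∎

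### D.2 The strategy

The players agree on the code of Lemma 6 and on strings $\omega_1,\dots,\omega_M$, which we choose in Section D.4. To *transmit* a word $v$ is to play $a_t(v)$ in each round $t$.

Each player divides the rounds in which she is rewarded into consecutive *batches* of $2W$ rounds. A word $v$ *survives* a batch if $a_t(v)$ differs from her arm in every round of the batch. A word that another player transmits throughout a batch always survives it.

Player $j$ privately draws $\nu_j$ uniformly from $[M]$ and begins by transmitting $(j,\nu_j)$. The leader also draws a uniform key $\kappa\in[M]$.

- **Leader.** After her first batch, she lets $\mathcal V$ be the set of surviving identifiers, truncated to size $D$ if necessary. She transmits $(\kappa,\mathcal V)$ until she has received $(2Q+1)W$ further rewards. She then starts her part of Algorithm 1 with the string $\omega_\kappa$.
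- **Follower $j$.** After each batch, she checks whether some surviving reply $(\kappa',\mathcal V')$ has $(j,\nu_j)\in\mathcal V'$. If so, she *adopts* the key of the first such reply and starts her part of Algorithm 1 with $\omega_{\kappa'}$.

In round $t$, a player who has started reads the round-$t$ variables of her string. Let $\tau$ be the leader's first round of Algorithm 1, with $\tau=T+1$ if there is none.

### D.3 Analysis of the handshake

We first study a *hybrid run*. In it, every player who starts Algorithm 1 reads the same random string $\omega$, whatever key she holds. This string is independent of $\kappa$ and of the identifiers.

Call round $t$ *nonzero* if $r_t\ne0$. Let $\mathcal E$ be the event that all of the following hold:

- no message of Algorithm 1 is accepted before $\tau$;
- every key adopted before $\tau$ equals $\kappa$;
- if $\tau\le T$, then every follower has adopted a key before $\tau$;
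- at most $Q(Q+2)W$ nonzero rounds precede $\tau$.

**Lemma 7.** *In the hybrid run, $\mathbb P(\mathcal E)\ge1-3/(mT)$.*

*Proof.* We exclude three events, each of probability at most $1/(mT)$.

First, we exclude the acceptance of a message that has not been issued. The first half of the proof of Lemma 5 applies unchanged, because handshake actions in round $t$ do not depend on $\sigma_t$. Outside this event, every follower who has started uses the uniform vector $p(0)$ until round $\tau$.

Second, fix an arm $i_t$ with $r_{t,i_t}=1$ in each nonzero round. Call the round *free* if $i_t$ is not the seat of any follower under $p(0)$. By Lemma 1(1), nonzero rounds are free independently, with probability $1-(m-1)/K\ge1/m$.

Divide the nonzero rounds into consecutive *windows* of exactly $W$ rounds, ignoring any remainder. We exclude the event that some window has fewer than $h$ free rounds. Its probability is at most $Te^{-h/4}\le1/(mT)$. The pairs $(t,i_t)$ of the first $h$ free rounds of a window form its probe.

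Third, let $B$ be the union of the sets $B(C)$ over these probes. It depends only on the rewards and $\omega$, and $|B|\le TD$. Its words contain at most $TD^2$ identifiers and $TD$ keys. We exclude the event that $\kappa$ or some player's identifier is among them. Its probability is at most $2TD^2/M\le1/(mT)$.

The rest of the argument is deterministic. The *true words* are the $m$ identifiers and the leader's reply, which we take to be $(\kappa,\emptyset)$ if it is never formed. None of them lies in $B$. Before $\tau$, each player either transmits a true word or takes a follower's seat under $p(0)$.

Suppose a player transmits $v$ throughout a window that ends before $\tau$, and let $C$ be the window's probe. Let $v'$ be any word that is neither true nor in $B(C)$. Such words exist, since $M>D+1$. Apply Lemma 6 with the other true words as $v_1,\dots,v_m$. In at least $h/(6K^2)$ rounds of the window, the player is rewarded on the arm $a_t(v')$. This has two consequences before round $\tau$.

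(a) A player who transmits one word throughout $Q$ windows receives at least $Qh/(6K^2)=2W$ rewards in them.

(b) A batch during which she transmits one word spans at least $2W$ nonzero rounds, and hence a whole window. Only true words and words in that window's set $B(C)$ survive the batch.

By (b), at most $D$ identifiers survive the leader's first batch, so $\mathcal V$ is not truncated. It contains the identifier of every follower who has not yet adopted a key.

No reply in $B$ contains a true identifier. By (b) again, a follower can therefore adopt only $\kappa$.

If $\tau\le T$, the leader transmitted her reply for at least $(2Q+1)W$ nonzero rounds, which include $2Q$ windows. Suppose a follower has adopted no key by the end of this period. By (a), she received at least $4W$ rewards during it, and these include a whole batch. The reply survives that batch and contains her identifier, a contradiction.

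Finally, by (a), the leader completes her first batch within the first $Q$ windows. She completes her reply within the next $Q(Q+1)$. Whether or not the horizon ends first, at most $Q(Q+2)W$ nonzero rounds precede $\tau$. ∎

### D.4 Combining the pieces

Since $y(0)=0$, nobody uses $U$ until the leader starts or a follower accepts a message. Thus the event $\mathcal E\cap\{\tau=t\}$, and the players' states at round $t$ on this event, are determined by the private draws and the shared variables of rounds before $t$. Conditionally on these, $U$ and the variables of the remaining rounds keep their original law.

On $\mathcal E$, the hybrid run from round $\tau$ onward is therefore a run of Algorithm 1, except that the followers' counters may start above zero. So (8) applies conditionally.

The probability that $\mathcal E$ holds and a failure follows is at most $1/(mT)$. Indeed, the first half of the proof of Lemma 5 covers the whole hybrid run, and the second half does not depend on the initial counters.

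On $\mathcal E$, the best set of arms earns at most $mQ(Q+2)W$ before $\tau$. Let $G$ be the team's total reward in the hybrid run. Together with Lemma 7, these facts give
$$\mathbb E[G\,\mathbb I(\mathcal E)]\ge G^*-16\Lambda m^{3/2}\sqrt{KLT}-mQ(Q+2)W-4.\tag{9}$$

It remains to choose the strings. For a binary reward table $r$, let $f(r,\kappa,\omega)\in[0,mT]$ be the expectation of $G\,\mathbb I(\mathcal E)$ over the identifiers, with the key and string fixed. Whenever the hybrid run with $\omega=\omega_\kappa$ satisfies $\mathcal E$, the real run coincides with it. Rewards are nonnegative, so the real expected reward is at least
$$\frac1M\sum_{\kappa=1}^Mf(r,\kappa,\omega_\kappa).$$

Draw $\omega_1,\dots,\omega_M$ independently with the law of $\omega$. The terms of this average are independent, and its mean is the left side of (9). By Hoeffding's inequality, it falls more than $1$ below its mean with probability at most $e^{-2M/(mT)^2}<2^{-KT}$.

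There are $2^{KT}$ binary reward tables, so some choice of strings avoids this deviation for all of them. Fix such a choice. For every reward table,
$$\operatorname{Reg}\le16\Lambda m^{3/2}\sqrt{KLT}+mQ(Q+2)W+5.$$
Since $mQ(Q+2)W=O(m^6K^8\log^2(KT))$, the theorem follows. ∎
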